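# Data-Driven Control of Rational Systems: Beyond Common Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global stabilization of continuous-time rational systems whose numerator and denominator are known only through noisy data. For static feedbacks that depend linearly on a gain from a given box, we construct a hierarchy of convex sum-of-squares programs. Every gain it certifies globally asymptotically stabilizes all pole-free systems consistent with the data. Conversely, every gain that achieves this for an arbitrarily small enlargement of the noise bound is certified at a finite level, and the computed sets of gains converge in volume to the set of all such gains. We assume a rank condition on the data. The converse also requires that the drift basis spans a radial vector field growing as fast as the closed-loop numerator. For polynomial feedback, it suffices that the basis contains all nonconstant monomials up to an odd degree bounding the degree of that numerator. No common Lyapunov function and no convergence rate are assumed. An example shows that the tolerated noise can exceed that of every design with a common Lyapunov function by an arbitrarily large factor.

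## I. Introduction

Noisy measurements determine a set of systems, and a data-driven controller comes with a guarantee only if it works for the whole set. For nonlinear dynamics, such controllers are usually computed from sufficient conditions. When one of these conditions fails, it is unclear whether the data or the condition is at fault. This motivates the search for conditions that are also necessary.

For linear systems, the matrix S-lemma in [1] characterizes stabilization with a common quadratic Lyapunov function. Sum-of-squares (SOS) conditions for polynomial systems are derived in [2], [3], and [4] obtains global guarantees with a larger class of Lyapunov functions. In each case, one function has to serve all consistent systems. The convex designs in [5], [6] use a common density function, which by itself gives convergence from almost all initial states. The recent work [7] gives sufficient SOS conditions based on a Koopman lifting. Unknown denominators are treated by Strässer, Berberich, and Allgöwer [8]. Their main result, [8, Thm. 5], is a sufficient SOS condition with a common quadratic Lyapunov function. They leave non-quadratic Lyapunov functions and other noise models open.

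A global converse faces obstacles even if the model is known. A globally asymptotically stable (GAS) polynomial vector field need not have a polynomial [9] or rational [10] Lyapunov function. Polynomial Lyapunov functions can fail to exist even for homogeneous fields [11], for which stability is also undecidable [12]. Converse theorems are available for exponential stability on bounded sets [13], for homogeneous fields [10], and for fields whose homogeneous approximations at zero and at infinity are assumed to be stable [14].

In this paper, we show that the uncertainty caused by noise removes the obstacle to a global converse. If a polynomial vector field is GAS both with and without a small outward radial perturbation of full degree, then it contracts on average at a uniform rate, at the origin and at infinity. For a sufficiently rich basis, this perturbation is consistent with the data as soon as the noise bound is enlarged. Under a rank condition on the data, we thereby obtain a convex SOS hierarchy that is necessary and sufficient for global stabilization by a given linearly parametrized family of static feedbacks, up to an arbitrarily small enlargement of the noise bound (Theorem 9). To the best of our knowledge, no such condition was available without a common Lyapunov function, even for polynomial systems. We do not bound the required level of the hierarchy. For sparse bases, our condition is only sufficient and does not subsume [2]–[6].

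Several of our tools come from other areas. Using stable manifolds of invariant measures on a boundary to derive necessary conditions is an idea from Schreiber's work on robust permanence [15]. Bounding time averages by auxiliary functions follows [16], [17]. Approximating a set of stabilizing gains by minimizing the integral of a polynomial is adapted from [18].

*Outline:* Section II contains the setting and two results from the literature. Section III proves the converse stability theorem and the design theorem, and gives an example. Section IV treats feedback of arbitrary growth and noise that enters the rational dynamics directly. Section V concludes.

*Notation:* The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbb S^{n-1}$ is the unit sphere, and $\operatorname{vol}$ is Lebesgue measure. A vector field is called GAS if the origin is a globally asymptotically stable equilibrium. Invariant measures are Borel probability measures.

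## II. Preliminaries

We first formulate the control problem (Section II-A) and then state the two main external results used in the proofs (Section II-B).

### A. Problem setting

As in [8], we bring all entries of a rational input-affine system to a common denominator and write

$$
p_\theta(x)\dot x=AZ(x)+BH(x)u,\qquad p_\theta(x)=1+PZ_p(x), \tag{1}
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The parameter $\theta=(A,B,P)$ is unknown. The bases $Z$, $H$, $Z_p$ are known, and $Z_p$ is a possibly empty vector of nonconstant monomials. We call $\theta$ *pole-free* if $p_\theta$ has no real zero, which is the standing assumption of [8]. Since $p_\theta(0)=1$, this means $p_\theta>0$ on $\mathbb R^n$.

Given samples $\{x(t_i),\dot x(t_i),u(t_i)\}_{i=1}^N$, let $E(\theta)\in\mathbb R^{n\times N}$ have the columns

$$
e_i(\theta)=p_\theta(x(t_i))\dot x(t_i)-AZ(x(t_i))-BH(x(t_i))u(t_i).
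$$

Let $B_w$ have full column rank, and let $Q_w\prec0$, $S_w$, and $R_w=R_w^\top$ be given. We call $\theta$ *consistent* if $E(\theta)=B_wW$ for some $W$ with

$$
WQ_wW^\top+WS_w+S_w^\top W^\top+R_w\succeq0 .
$$

**Assumption 1.** The true parameter is pole-free and consistent, and the affine map $\theta\mapsto E(\theta)$ is injective.

Injectivity is a rank condition on the data. For polynomial systems, it is the usual requirement that the regressor matrix has full row rank. By [8, Thm. 4], $\theta$ is consistent if and only if

$$
\Pi(\theta):=\begin{bmatrix}E(\theta)&B_w\end{bmatrix}
\begin{bmatrix}Q_w&S_w\\S_w^\top&R_w\end{bmatrix}
\begin{bmatrix}E(\theta)&B_w\end{bmatrix}^\top\succeq0 .
$$

For $\delta\ge0$, we define

$$
\Sigma^\delta=\{\theta\mid\Pi(\theta)+\delta I\succeq0\},\qquad \Sigma=\Sigma^0. \tag{2}
$$

If $B_w=I$, then $\Sigma^\delta$ is the consistent set for the noise bound with $R_w+\delta I$ in place of $R_w$. For general $B_w$, the enlargement also admits small residuals outside the range of $B_w$.

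We consider static feedbacks

$$
u=k_K(x)=\sum_{j=1}^{N_K}K_jk_j(x),\qquad K\in\mathcal K=[-\bar K,\bar K]^{N_K}, \tag{3}
$$

where $\bar K>0$ and the maps $k_j:\mathbb R^n\to\mathbb R^m$ are chosen by the user. This covers polynomial state feedback as well as decentralized and static output feedback.

To describe the growth of the closed loop, fix an integer $d\ge1$ and set

$$
y=\frac{x}{\|x\|},\qquad s=\frac{\|x\|}{1+\|x\|},\qquad \omega(x)=(1+\|x\|)^{d-1}.
$$

Let $\mathcal F_d$ be the space of functions $f$ with $f(0)=0$ and

$$
f(x)=\|x\|\,\omega(x)\,\tilde f(y,s),\qquad x\neq0,
$$

for some polynomial $\tilde f$. These functions are locally Lipschitz, since they are continuous, smooth for $x\ne0$, and have bounded gradient near $0$. A monomial $x^\beta$ of degree $j\in\{1,\dots,d\}$ belongs to $\mathcal F_d$, with $\tilde f=y^\beta s^{j-1}(1-s)^{d-j}$.

**Assumption 2.** The entries of $Z$ and of $Hk_1,\dots,Hk_{N_K}$ belong to $\mathcal F_d$.

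For the monomial bases and polynomial feedbacks of [8], this holds whenever $d$ bounds the degrees involved. It also admits non-polynomial terms such as $\|x\|x_i$ for $d\ge2$. The next assumption is used only for necessity.

**Assumption 3.** There are a matrix $A_q$ and a scalar function $q\ge\omega$ such that $A_qZ(x)=q(x)x$ for all $x$.

If $d$ is odd, it suffices that $Z$ contains the monomials $x_i$ and $x_ix_j^{d-1}$ for all $i,j$. Indeed, one can take $q=C(1+\sum_jx_j^{d-1})$ with $C$ large. In particular, the assumption holds when $Z$ contains all monomials of degrees $1,\dots,d$ and $d$ is odd.

**Definition 4.** The set $\mathcal S$ of *stabilizing gains* consists of all $K\in\mathcal K$ for which there is $\delta>0$ such that the closed loop (1), (3) is GAS for every pole-free $\theta\in\Sigma^\delta$.

The definition asks for stability of each system separately. It involves no Lyapunov function, no rate, and no uniformity in $\theta$.

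### B. SOS optimization and stable manifolds

A polynomial matrix is SOS if it equals $L^\top L$ for a polynomial matrix $L$. For a fixed degree, this is a semidefinite constraint on its coefficients. We use the following matrix version of Putinar's theorem.

**Proposition 5** ([19]). *Let $G(z)$ be a symmetric block-diagonal polynomial matrix with one block equal to $R^2-\|z\|^2$. Every polynomial that is positive on $\{z\mid G(z)\succeq0\}$ equals $\sigma+\operatorname{tr}(\Xi G)$ for an SOS polynomial $\sigma$ and an SOS matrix $\Xi$.*

The second result combines Oseledets' theorem with the stable manifold theorem of Pesin and Ruelle. It holds for arbitrary invariant measures and allows zero exponents.

**Proposition 6** ([20]). *Let $\Psi$ be a smooth diffeomorphism of a compact Riemannian manifold without boundary, and let $\mu$ be an invariant measure. For $\mu$-almost every $\xi$, the following hold.*

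1. *The tangent space at $\xi$ is a direct sum of subspaces $\mathcal E_i$, and there are numbers $\chi_i$ with $\lim_{j\to\pm\infty}j^{-1}\log\|D\Psi^j(\xi)v\|=\chi_i$ for all $v\in\mathcal E_i\setminus\{0\}$.*
2. *There is an immersed $C^1$ submanifold through $\xi$, with tangent space $\bigoplus_{\chi_i<0}\mathcal E_i$ at $\xi$, whose points $\xi'$ satisfy $\operatorname{dist}(\Psi^j\xi',\Psi^j\xi)\to0$ as $j\to\infty$.*

## III. Exact data-driven design for rational systems

Section III-A reduces the problem to a family of flows on a compact manifold. Section III-B proves the converse stability theorem, which leads to the design in Section III-C. An example follows in Section III-D.

### A. Compact parametrization of the closed loops

The pole-free parameters do not form a closed set in general. We therefore work with

$$
\Sigma_+=\{\theta\in\Sigma\mid p_\theta(x)\ge0\text{ for all }x\in\mathbb R^n\}.
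$$

**Proposition 7.** *Under Assumption 1, the sets $\Sigma$ and $\Sigma_+$ are nonempty and compact, and the following hold.*

*(i) For each $\delta>0$, there is $\varepsilon_0>0$ with this property: if $(A,B,P)\in\Sigma_+$ and $\|[A'-A\;\;B'-B]\|\le\varepsilon_0$, then $(A',B',P')$ is a pole-free element of $\Sigma^\delta$ for some $P'$.*

*(ii) For each open set $\mathcal U\supseteq\Sigma_+$, there is $\delta>0$ such that $\mathcal U$ contains all pole-free elements of $\Sigma^\delta$.*

*Proof.* Since $Q_w\prec0$, the function $\theta\mapsto v^\top\Pi(\theta)v$ is concave for every $v$. Thus the sets $\Sigma^\delta$ are closed and convex. They decrease to $\Sigma$ as $\delta\downarrow0$. Injectivity of $E$ gives $\operatorname{tr}\Pi(\theta)\to-\infty$ as $\|\theta\|\to\infty$, so $\Sigma$ is compact. Its closed subset $\Sigma_+$ contains the true parameter.

(i) We have $\Pi+\delta I\succ0$ on $\Sigma$. By compactness, $\Sigma^\delta$ contains all points within some positive distance of $\Sigma$. Take $\varepsilon_0$ and $t\in(0,1)$ small and set $P'=(1-t)P$. The new denominator is $(1-t)p_\theta+t>0$.

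(ii) The union of $\mathcal U$ and the open set $\{\theta\mid p_\theta(x)<0\text{ for some }x\}$ contains $\Sigma$. Hence it contains the open $\eta$-neighborhood of $\Sigma$ for some $\eta>0$. It suffices to show that some $\Sigma^\delta$, $\delta>0$, lies in this neighborhood. Otherwise, by convexity, every such $\Sigma^\delta$ meets the compact set $\{\theta\mid\operatorname{dist}(\theta,\Sigma)=\eta\}$. These nested intersections then have a common point. It belongs to $\Sigma$, a contradiction. ∎

Multiplying a locally Lipschitz vector field by a positive locally Lipschitz function does not affect whether it is GAS. The orbits are unchanged, and along a bounded forward orbit the factor is bounded above and away from zero. For pole-free $\theta$, the closed loop is therefore GAS if and only if its numerator

$$
F_{\theta,K}=AZ+BHk_K
$$

is GAS. The denominator matters only through the set of consistent numerators.

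For any $F\in\mathcal F_d^n$, consider the rescaled system $x'=F(x)/\omega(x)$. In the coordinates $\xi=(y,s)$, it reads

$$
y'=\tilde F-ry,\qquad s'=s(1-s)\,r,\qquad r:=y^\top\tilde F, \tag{4}
$$

and $(\log\|x\|)'=r$. The polynomial system (4) defines a flow $\Phi_t$, $t\in\mathbb R$, on

$$
M=\mathbb S^{n-1}\times[0,1].
$$

The interior $0<s<1$ represents $\mathbb R^n\setminus\{0\}$. The invariant spheres $s=0$ and $s=1$ represent the directions at the origin and at infinity. We write $\mathcal L\phi$ for the derivative of a function $\phi$ along (4) and define

$$
\lambda(F)=\max\Big\{\int_M r\,d\mu\;\Big|\;\mu\text{ is invariant under }\Phi\Big\}.
$$

The maximum exists because the invariant measures form a nonempty weakly compact set.

### B. A converse stability theorem

At infinity, the flow (4) sees only the leading part of $F$. One might expect lower-order terms to be able to steer all trajectories away from a set on which the leading part expands. The next result shows that they cannot.

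**Theorem 8.** *Let $F\in\mathcal F_d^n$.*

*(i) If $F$ is GAS, then every invariant measure of (4) is concentrated on $\{s=0\}\cup\{s=1\}$, and $\lambda(F)\le0$.*

*(ii) Let $\varepsilon>0$, and let $q\ge\omega$ satisfy $q(x)x\in\mathcal F_d^n$. If both $F$ and $F+\varepsilon q(x)x$ are GAS, then $\lambda(F)\le-\varepsilon$.*

*Proof.* (i) Every interior orbit satisfies $s\to0$. For an invariant measure $\mu$, dominated convergence gives

$$
\int s(1-s)\,d\mu=\lim_{t\to\infty}\int\big(s(1-s)\big)\circ\Phi_t\,d\mu=0 .
$$

This proves the first claim.

Suppose that $\lambda(F)>0$. Restricting a maximizing measure to one of the two spheres and normalizing, we obtain an invariant measure $\mu$ on $\{s=s_0\}$, $s_0\in\{0,1\}$, with $\int r\,d\mu>0$.

Multiply (4) by a smooth function of $s\in[-1,2]$ that equals one near $[0,1]$ and zero near the endpoints, and identify $s=-1$ with $s=2$. This extends $\Phi$ to a smooth flow on a compact manifold without boundary, which we equip with the product metric. Set $\Psi=\Phi_1$ if $s_0=1$, and $\Psi=\Phi_{-1}$ if $s_0=0$.

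Let $[v]_s$ denote the $s$-component of a tangent vector $v$. By (4), the variational equation gives $[v]_s'=-r[v]_s$ on $\{s=1\}$ and $[v]_s'=r[v]_s$ on $\{s=0\}$. Hence, on $\{s=s_0\}$,

$$
[D\Psi(\xi)v]_s=e^{-a(\xi)}[v]_s,\qquad a(\xi)=\int_0^1r(\Phi_{\pm t}\xi)\,dt, \tag{5}
$$

with the plus sign for $s_0=1$ and the minus sign for $s_0=0$. Invariance gives $\int a\,d\mu=\int r\,d\mu>0$. By Birkhoff's theorem, the limit

$$
\bar a(\xi)=\lim_{j\to\infty}\frac1j\sum_{l=1}^ja(\Psi^{-l}\xi)
$$

exists almost everywhere and is positive on a set of positive measure.

Choose $\xi$ in this set such that the conclusions of Proposition 6 hold. The spaces $\mathcal E_i$ span the tangent space, so one of them contains a vector $v$ with $[v]_s\ne0$. From (5),

$$
\|D\Psi^{-j}(\xi)v\|\ge|[v]_s|\exp\Big(\sum_{l=1}^ja(\Psi^{-l}\xi)\Big).
$$

Taking logarithms and dividing by $j\to\infty$ yields $-\chi_i\ge\bar a(\xi)>0$. Thus $v$ is tangent to the stable manifold of $\xi$. A $C^1$ curve in that manifold with velocity $v$ at $\xi$ crosses $\{s=s_0\}$. It therefore contains an interior point $\xi'$ of $M$, and the $s$-component of $\Psi^j\xi'$ tends to $s_0$.

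Let $x_0\ne0$ be the state represented by $\xi'$. If $s_0=1$, then the forward orbit of $x_0$ is unbounded. If $s_0=0$, then $x_0$ is reached from states arbitrarily close to the origin, which violates Lyapunov stability. Both cases contradict the assumption that $F$ is GAS.

(ii) Let $\tilde f$ represent $f(x)=q(x)x$ and set $\tilde q=y^\top\tilde f$. In the interior of $M$, we have $\tilde q=q/\omega\ge1$ and $\tilde f=\tilde qy$. By continuity, $\tilde q\ge1$ and $\tilde f=\tilde qy$ hold on all of $M$. Adding $\varepsilon f$ to $F$ thus replaces $r$ by $r+\varepsilon\tilde q$ and leaves the equation for $y'$ unchanged. In particular, the two flows coincide on the boundary spheres.

By (i), any invariant measure $\mu$ for $F$ is concentrated on these spheres, so it is also invariant for $F+\varepsilon f$. Applying (i) to $F+\varepsilon f$ gives $\int(r+\varepsilon\tilde q)\,d\mu\le0$, and hence $\int r\,d\mu\le-\varepsilon$. ∎

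### B′. Remark on notation for the design

From now on, $r$, $\mathcal L$, and $\Phi$ refer to $F=F_{\theta,K}$. Under Assumption 2, the right-hand side of (4) is polynomial in $z=(y,s,\theta,K)$. The operator $\mathcal L$ differentiates only with respect to $(y,s)$.

### C. Controller design

Fix a dense sequence $\bar x_1,\bar x_2,\dots$ in $\mathbb R^n$ and a number $R$ with $\|z\|\le R$ on $M\times\Sigma\times\mathcal K$. Let $G_\ell(z)$ be block diagonal with the blocks

$$
\Pi(\theta),\quad p_\theta(\bar x_j)\ \ (j\le\ell),\quad \pm(1-\|y\|^2),\quad s(1-s),\quad \bar K^2-K_j^2\ \ (j\le N_K),\quad R^2-\|z\|^2 .
$$

The compact sets $\Omega_\ell=\{z\mid G_\ell(z)\succeq0\}$ decrease to

$$
\Omega=M\times\Sigma_+\times\mathcal K .
$$

Let $\mathcal Q_\ell$ be the cone of polynomials $\sigma+\operatorname{tr}(\Xi G_\ell)$ with $\sigma$ and $\Xi$ SOS of degree at most $2\ell$. Its elements are nonnegative on $\Omega$, and $\mathcal Q_\ell\subseteq\mathcal Q_{\ell+1}$. Level $\ell$ of the hierarchy is

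$$
\begin{aligned}
J_\ell=\inf\;&\int_{\mathcal K}\gamma(K)\,dK\\
\text{s.t. }\;&\gamma-c\,r-\mathcal L\phi\in\mathcal Q_\ell,\qquad c\in\mathcal Q_\ell,\qquad 1-c\in\mathcal Q_\ell .
\end{aligned}\tag{6}
$$

The unknowns are polynomials $c(K)$, $\gamma(K)$, and $\phi(z)$ of degree at most $2\ell$. The gain $K$ is an indeterminate and all unknowns enter linearly, so (6) is a semidefinite program. Its size does not depend on $N$, and the zero triple is always feasible.

**Theorem 9.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $(c,\gamma,\phi)$ is feasible for (6) and $K\in\mathcal K$ satisfies $\gamma(K)<0$, then $K\in\mathcal S$. Moreover, $c(K)>0$, and for some $\delta>0$,*

$$
V_\theta(x)=\|x\|^2\exp\big(2\phi(y,s,\theta,K)/c(K)\big),\qquad V_\theta(0)=0, \tag{7}
$$

*is a global strict Lyapunov function of the closed loop for each pole-free $\theta\in\Sigma^\delta$.*

*If Assumption 3 holds as well, then the following are true.*

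*(b) For every compact set $\mathcal C\subseteq\mathcal S$ and all sufficiently large $\ell$, some feasible triple has $\gamma<0$ on $\mathcal C$.*

*(c) The set $\mathcal S$ is nonempty if and only if $J_\ell<0$ for some $\ell$.*

*(d) If $(c_\ell,\gamma_\ell,\phi_\ell)$ is feasible at level $\ell$ with cost at most $J_\ell+1/\ell$, then the sets $\mathcal S_\ell=\{K\in\mathcal K\mid\gamma_\ell(K)<0\}\subseteq\mathcal S$ satisfy $\operatorname{vol}(\mathcal S\setminus\mathcal S_\ell)\to0$.*

*Proof.* **(i) Proof of (a).** Feasibility implies

$$
c\,r+\mathcal L\phi\le\gamma,\qquad0\le c\le1\qquad\text{on }\Omega. \tag{8}
$$

Fix $K$ with $\gamma(K)<0$. If $c(K)=0$, then $\phi$ would tend to $-\infty$ along the orbits in the compact set $M$. Hence $c(K)>0$.

By compactness of $M$, the inequality $c\,r+\mathcal L\phi\le\gamma/2$ holds at this $K$ on $M\times\mathcal U$ for an open set $\mathcal U\supseteq\Sigma_+$. For $\theta\in\mathcal U$, nonzero solutions of $x'=F_{\theta,K}/\omega$ satisfy

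$$
(\log V_\theta)'=2r+\frac{2\mathcal L\phi}{c(K)}\le\frac{\gamma(K)}{c(K)}<0 .
$$

Since $\phi$ is bounded on $M$, the function $V_\theta$ lies between two positive multiples of $\|x\|^2$. Thus $F_{\theta,K}$ is GAS. For pole-free $\theta$, the derivative of $V_\theta$ in the original time differs by the positive factor $\omega/p_\theta$. Proposition 7(ii) provides the required $\delta$.

**(ii) Stabilizing gains have a negative growth rate.** Define

$$
\Lambda(K)=\max_{\theta\in\Sigma_+}\lambda(F_{\theta,K}).
$$

The flow depends continuously on $(\theta,K)$. Hence the triples $(\theta,K,\mu)$ with $\theta\in\Sigma_+$, $K\in\mathcal K$, and $\mu$ invariant form a compact set, on which $\int r\,d\mu$ is continuous. It follows that the maximum is attained and that $\Lambda$ is bounded and upper semicontinuous.

Let Assumption 3 hold, let $K\in\mathcal S$ with $\delta$ as in Definition 4, and let $\theta=(A,B,P)\in\Sigma_+$. By Proposition 7(i), for small $\varepsilon>0$, both $(A,B)$ and $(A+\varepsilon A_q,B)$ can be completed to pole-free elements of $\Sigma^\delta$. Therefore $F_{\theta,K}$ and $F_{\theta,K}+\varepsilon q(x)x$ are GAS. Theorem 8(ii) gives $\lambda(F_{\theta,K})<0$, so

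$$
\mathcal S\subseteq\{K\in\mathcal K\mid\Lambda(K)<0\}. \tag{9}
$$

This is the only use of Assumption 3.

**(iii) Construction of $\phi$.** Let $c,\gamma$ be polynomials with $0<c<1$ and $\gamma>c\Lambda$ on $\mathcal K$. We show that they are part of a triple that is feasible for all large $\ell$.

First, there is $T>0$ such that

$$
\frac{c(K)}T\int_0^Tr(\Phi_t\xi)\,dt<\gamma(K)\qquad\text{for all }(\xi,\theta,K)\in\Omega. \tag{10}
$$

Otherwise, for each $j\in\mathbb N$, the inequality fails for $T=j$ at some $(\xi_j,\theta_j,K_j)$. Let $\mu_j$ be the normalized occupation measure of that orbit segment. Along a subsequence, $(\theta_j,K_j,\mu_j)$ converges to some $(\theta,K,\mu)$. For continuous $\psi$ and fixed $t$, the flow with parameters $(\theta_j,K_j)$ satisfies $\int(\psi\circ\Phi_t-\psi)\,d\mu_j=O(1/j)$. Hence $\mu$ is invariant for the limit flow. We obtain $\gamma(K)\le c(K)\int r\,d\mu\le c(K)\Lambda(K)$, a contradiction.

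Now set

$$
\phi_0(\xi,\theta,K)=c(K)\int_0^T\Big(1-\frac tT\Big)r(\Phi_t\xi)\,dt .
$$

Integration by parts shows that $c\,r+\mathcal L\phi_0$ equals the left-hand side of (10). Using the extended flow from the proof of Theorem 8, the map $y\mapsto y/\|y\|$, and a cutoff, we extend $\phi_0$ from $\Omega$ to a smooth function on the Euclidean space of all $z$. Such a function can be approximated by polynomials, together with its first derivatives, uniformly on compact sets. Hence there is a polynomial $\phi$ with $\gamma-c\,r-\mathcal L\phi>0$ on $\Omega$.

Since the compact sets $\Omega_\ell$ decrease to $\Omega$, this strict inequality holds on some $\Omega_{\ell_0}$. The polynomials $c$ and $1-c$ are positive there as well. By Proposition 5, all three constraints of (6) hold for all large $\ell$.

**(iv) Choice of $c$ and $\gamma$.** Set $\Lambda_-=\min\{\Lambda,0\}$ and $J=\int_{\mathcal K}\Lambda_-\,dK$. Integrating (8) against invariant measures, for which $\int\mathcal L\phi\,d\mu=0$, shows that every feasible triple satisfies

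$$
\gamma\ge c\Lambda\ge\Lambda_-\quad\text{on }\mathcal K. \tag{11}
$$

Thus $J_\ell\ge J$.

Let $\eta>0$ and let $\mathcal C\subseteq\{\Lambda<0\}$ be compact, possibly empty. The bounded upper semicontinuous function $\Lambda$ is a decreasing limit of continuous functions. By compactness of $\mathcal C$ and monotone convergence, one of these functions $g\ge\Lambda$ satisfies

$$
g<0\ \text{ on }\mathcal C,\qquad\int_{\mathcal K}\min\{g,0\}\,dK\le J+\eta .
$$

Put $c_0=\min\{1,\max\{0,-g/\eta\}\}$. Then $c_0g<0$ on $\mathcal C$ and $c_0g\le\min\{g,0\}+\eta$ on $\mathcal K$. By the Weierstrass theorem, there are polynomials with $0<c<1$ and $\gamma>cg$ on $\mathcal K$ that are arbitrarily close to $c_0$ and $c_0g$, respectively. We choose them so that

$$
\gamma<0\ \text{ on }\mathcal C,\qquad\int_{\mathcal K}\gamma\,dK\le J+\eta+2\eta\operatorname{vol}(\mathcal K).
$$

Since $\gamma>cg\ge c\Lambda$, step (iii) applies. This proves that $J_\ell\to J$ and that every compact subset of $\{\Lambda<0\}$ is certified at all sufficiently high levels.

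**(v) Proof of (b)–(d).** By step (iv) and (a), we have $\{\Lambda<0\}\subseteq\mathcal S$. Together with (9), this gives $\mathcal S=\{\Lambda<0\}$, and (b) follows. This set is relatively open in the box $\mathcal K$, so it is nonempty if and only if $J<0$. Since $J\le J_\ell\to J$, this proves (c).

For (d), inequality (11) gives $\gamma_\ell-\Lambda_-\ge0$ on $\mathcal K$, and $\gamma_\ell-\Lambda_-\ge|\Lambda|$ holds on $\mathcal S\setminus\mathcal S_\ell$. Hence, for every $\eta>0$,

$$
\operatorname{vol}(\mathcal S\setminus\mathcal S_\ell)\le\operatorname{vol}\{-\eta<\Lambda<0\}+\frac{J_\ell+1/\ell-J}{\eta}.
$$

Letting first $\ell\to\infty$ and then $\eta\to0$ completes the proof. ∎

A controller can be read off from any feasible triple with negative cost. The Gauss–Legendre rule with $\ell+1$ nodes has positive weights and is exact up to degree $2\ell$. Fixing $K_1$ at one of its nodes therefore keeps the integral of $\gamma$ over the remaining coordinates negative. Repeating this for each coordinate gives a gain with $\gamma(K)<0$.

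Theorem 9 also determines the tolerable noise level. Let $B_w=I$, $Q_w=-I$, $S_w=0$, and $R_w=\bar w^2NI$. Let $\bar w^*(K)$ be the supremum of the noise levels at which $K$ renders all pole-free consistent systems GAS. Under Assumptions 1–3, the gain $K$ is certified at some level of (6) if and only if $\bar w<\bar w^*(K)$. No valid test can certify it for $\bar w>\bar w^*(K)$.

There are two limitations. First, the size of (6) grows quickly with $\ell$ and with the number of parameters, and we give no bound on $\ell$. Second, if $\tilde F_{\theta,K}$ vanishes at a point of $M$ for some $\theta\in\Sigma_+$, then $\Lambda(K)\ge0$ and $K$ is never certified. Under Assumption 3, such a gain does not belong to $\mathcal S$. For sparse bases, it may still be stabilizing.

**Remark 10.** The condition of [8, Thm. 5], as stated with a constant multiplier $\tau$, can hold only for linear closed loops. For a polynomial feedback $k$, it implies

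$$
\varepsilon\|\hat v\|^2+2\hat v^\top\mathcal Y\,\Gamma(x)^\top\eta_1\le\tau\,\pi(v,\eta_1,\eta_2),\qquad\hat v=v+(I_n\otimes Z_p(x))^\top\eta_2,
$$

for all $x,v,\eta_1,\eta_2$. Here $\varepsilon\ge0$, $\mathcal Y\succ0$, the quadratic form $\pi$ is independent of $x$, and $\Gamma$ is a polynomial matrix such that $\Gamma(x)x$ stacks $Z(x)$ and $H(x)k(x)$.

Using both $\eta_1$ and $-\eta_1$ shows that the polynomial $\hat v^\top\mathcal Y\Gamma^\top\eta_1$ is bounded in $x$, hence constant. Taking $\eta_2=0$ shows that $\Gamma$ is constant. Taking $v=0$ then gives $(I_n\otimes Z_p(x))\mathcal Y\Gamma^\top=0$. Since $\Gamma\ne0$, the vector $Z_p$ must be empty.

In [8], $Z$ vanishes only at the origin, so Assumptions 2 and 3 then hold with $d=1$ and $k_1=k$. If $\varepsilon>0$, all consistent closed-loop matrices are Hurwitz, which is an open property. Under Assumption 1, Proposition 7(ii) and Theorem 9(b) therefore certify $k$. A state-dependent multiplier $\tau(x)$ avoids the above argument, but it still produces a common quadratic Lyapunov function. We compare with such designs in Example 11 and Proposition 12.

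### D. Example

The following example shows that the improvement over common Lyapunov functions is unbounded, even if those designs may use any continuous feedback.

**Example 11.** Let $\alpha\ge8$ and $\nu(x)=1+\|x\|^2$. Consider the open-loop unstable system

$$
\begin{aligned}
(1+x_1^2)\dot x_1&=\nu(x)(-x_1+\alpha^2x_2),\\
(1+x_1^2)\dot x_2&=\nu(x)(-x_1-x_2),\\
(1+x_1^2)\dot x_3&=\nu(x)x_3+u .
\end{aligned}
$$

Let $Z$ contain all monomials of degrees one to three, and let $H=1$ and $Z_p=x_1^2$. We take $B_w=[0\;1\;0]^\top$, $Q_w=-I$, $S_w=0$, and $R_w=\bar w^2N$. The data are sampled at the $N=128$ points $(x,u)\in\{0,1,2,3\}^3\times\{0,1\}$, and the noise realization is zero. The maps $k_j$ are the entries of $Z$, and $\bar K=3$. Assumptions 2 and 3 hold with $d=3$.

*Consistent systems.* Let $(\Delta A,\Delta B,\Delta P)$ be the deviation of $\theta$ from the true parameter, and suppose the third row of $E(\theta)$ vanishes. Comparing $u=0$ with $u=1$ gives $\Delta P\,x_1^2/(1+x_1^2)=\Delta B_3$ for $x_1=0,1$, so $\Delta P=0$. Then $E(\theta)=-[\Delta A\;\;\Delta B]D$, where the columns of $D$ are the sampled vectors $(Z(x),u)$. The matrix $D$ is independent of $\alpha$. It has full row rank, because a cubic polynomial that vanishes on the grid is zero. Thus Assumption 1 holds. The set $\Sigma=\Sigma_+$ is obtained by adding to the second row of the true $[A\;\;B]$ any row vector $\Delta$ with $\|\Delta D\|^2\le\bar w^2N$.

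*Stabilization for $\bar w\le\bar w_0$.* Take $u=-2\nu(x)x_3$. After multiplication by $(1+x_1^2)/\nu$, the consistent closed loops are

$$
x_1'=-x_1+\alpha^2x_2,\qquad x_2'=-x_1-x_2+g(x),\qquad x_3'=-x_3, \tag{12}
$$

where $g(x)=\Delta\,[Z(x)^\top/\nu(x)\;\;{-2x_3}]^\top$. The Jacobian of $Z/\nu$ is bounded. Hence there is $\bar w_0>0$, independent of $\alpha$, such that $g$ has Lipschitz constant at most $1/2$ whenever $\bar w\le\bar w_0$. With $g_0(x_1)=g(x_1,0,0)$, the function

$$
V=\int_0^{x_1}(\sigma-g_0(\sigma))\,d\sigma+\frac{\alpha^2}2(x_2^2+x_3^2)\ge\frac14\|x\|^2
$$

satisfies

$$
V'=-x_1(x_1-g_0)+\alpha^2x_2(g-g_0)-\alpha^2(x_2^2+x_3^2)\le-\tfrac12\|x\|^2 .
$$

Moreover, $\|\nabla V\|\le2\alpha^2\|x\|$, and a change of size $\eta$ in $(A,B)$ changes (12) by $O(\eta\|x\|)$. The strict decrease therefore persists on a neighborhood of $\Sigma_+$. By Proposition 7(ii), the gain belongs to $\mathcal S$, and Theorem 9 gives $J_\ell<0$ for some $\ell$.

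*No common Lyapunov function for $\bar w\ge336/\alpha$.* Put $\varepsilon=4/\alpha\le1/2$. Since $|\nu(x)x_1|\le84$ on the grid, the two systems with $g=\pm\varepsilon x_1$ are consistent. For these systems, the first two equations of (12) hold under every input. The variable $v=e^tx_1$ then obeys $v''=-\alpha^2(1\mp\varepsilon)v$.

Start with $x_1\ne0$ and $x_2=0$, so that $v'=0$. Follow the faster oscillator for a quarter period and then the slower one for a quarter period. The state returns to $x_2=0$, and $|v|$ is multiplied by $\sqrt{(1+\varepsilon)/(1-\varepsilon)}\ge e^\varepsilon$. The elapsed time is at most $\pi(1+\sqrt2)/(2\alpha)<\varepsilon$. Thus $|x_1|$ grows by a fixed factor greater than one in each cycle.

A positive definite $C^1$ function that is nonincreasing for both systems under one continuous feedback would keep switched solutions with small initial states near the origin. Hence no such function exists, even locally. The ratio between the noise levels tolerated by Theorem 9 and by any common Lyapunov function is at least $\alpha\bar w_0/336$, which tends to infinity with $\alpha$.

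## IV. Beyond bounded feedback degree and equation noise

Assumptions 2 and 3 together prevent the input term from growing faster than the drift basis. We first show that, for full bases, this growth restriction loses nothing against designs with a common nondegenerate polynomial Lyapunov function, apart from the arbitrarily small noise margin. This includes every design with a common quadratic Lyapunov function, whatever the degree of its feedback. The degree $d$ may be even here.

**Proposition 12.** *Suppose Assumption 1 holds, $Z$ consists of all monomials of degrees $1,\dots,d$, and $H=I_m\otimes z_h$, where $z_h$ lists all monomials of degree at most $h$. Let $V$ be a positive definite polynomial whose lowest and highest homogeneous parts are positive definite. Suppose there is $\delta>0$ such that, for every $x\ne0$, some $u$ satisfies*

$$
\nabla V(x)^\top(AZ(x)+BH(x)u)<0\quad\text{for all pole-free }\theta\in\Sigma^\delta. \tag{13}
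$$

*Then there is a feedback $k(x)=\|x\|(1+\|x\|)^{d-1-h}\kappa(y,s)$, with $\kappa$ polynomial, such that the entries of $Hk$ belong to $\mathcal F_d$ and the following holds. If $k=k_K$ for some $K\in\mathcal K$ in a family (3) satisfying Assumption 2, then (6) has a feasible triple with $\gamma(K)<0$ for all large $\ell$.*

*Proof.* We have $H=(1+\|x\|)^h\tilde H(y,s)$ for a polynomial matrix $\tilde H$. On $M$, this matrix has full column rank and $\tilde Z$ has no zero. The map $b=\|x\|\nabla V/V$ extends continuously to $M$. It is nonzero in the interior by (13) and on the boundary by Euler's identity. Write $u=\|x\|(1+\|x\|)^{d-1-h}v$ and define

$$
\psi(\xi,v)=\max_{\theta\in\Sigma_+}b^\top(A\tilde Z+B\tilde Hv).
$$

This function is continuous, and it is convex in $v$.

By Proposition 7(i), inequality (13) applies to all numerator coefficients within distance $\varepsilon_0$ of those in $\Sigma_+$. Maximizing over these perturbations shows that every interior point $\xi$ admits a $v$ with

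$$
\psi(\xi,v)\le-\varepsilon_0\|b\|\,\|(\tilde Z,\tilde Hv)\|\le-\varepsilon(1+\|v\|),
$$

where $\varepsilon>0$ does not depend on $\xi$.

Let $C$ bound $|b^\top A\tilde Z|$ on $M\times\Sigma_+$, and put $\bar v=1+2C/\varepsilon$. We have $b^\top B\tilde Hv\le C-\varepsilon\|v\|$ on $\Sigma_+$. If $\|v\|>\bar v$, this gives

$$
\psi(\xi,\bar v\,v/\|v\|)\le2C-\varepsilon\bar v=-\varepsilon .
$$

So at every interior point, $\psi(\xi,v)\le-\varepsilon$ has a solution with $\|v\|\le\bar v$. By compactness, the same is true at the boundary points.

A partition of unity and convexity in $v$ give a continuous map $v(\xi)$ with $\psi(\xi,v(\xi))\le-\varepsilon/2$. Uniform approximation gives a polynomial $\kappa$ with $\psi(\xi,\kappa(\xi))\le-\varepsilon/4$. For the resulting feedback, $Hk=\|x\|\omega\tilde H\kappa$ has entries in $\mathcal F_d$.

For $\theta\in\Sigma_+$ and small $\varepsilon'\ge0$, the derivative of $\log V$ along $F_{\theta,K}/\omega+\varepsilon'x$ is at most $-\varepsilon/4+\varepsilon'b^\top y<0$. Since $V$ is radially unbounded, both $F_{\theta,K}$ and $F_{\theta,K}+\varepsilon'\omega x$ are GAS. Theorem 8(ii) with $q=\omega$ gives $\Lambda(K)<0$. Step (iv) in the proof of Theorem 9, which does not use Assumption 3, provides the triple. ∎

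Finally, we consider noise that enters the rational dynamics itself:

$$
\dot x(t_i)=\frac{AZ(x(t_i))+BH(x(t_i))u(t_i)}{p_\theta(x(t_i))}+w_i,\qquad\|w_i\|\le\bar w, \tag{14}
$$

with $\bar w>0$. The treatment of this case in [8] needs a prior upper bound on the unknown denominator. We instead keep the denominator in the noise bound, as is customary in rational Chebyshev approximation. Replace (2) by

$$
\Sigma^\delta=\{\theta\mid\|e_i(\theta)\|\le(\bar w+\delta)\,p_\theta(x(t_i)),\ i=1,\dots,N\},\qquad\Sigma=\Sigma^0. \tag{15}
$$

The pole-free elements of this set are exactly the pole-free parameters that satisfy (14) at noise level $\bar w+\delta$. We have $\Sigma=\{\theta\mid\Pi(\theta)\succeq0\}$ if $\Pi$ is redefined as the block-diagonal matrix with the $N$ blocks

$$
\begin{bmatrix}\bar w\,p_\theta(x(t_i))&e_i(\theta)^\top\\e_i(\theta)&\bar w\,p_\theta(x(t_i))I\end{bmatrix}.
$$

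The size of (6) now grows with $N$.

**Corollary 13.** *Let the data be generated according to (14) by a pole-free system. In place of Assumption 1, suppose that the set $\Sigma$ in (15) is bounded and that $p_\theta(x(t_i))>0$ for all $\theta\in\Sigma$ and all $i$. Then Theorem 9 and Proposition 12 hold with the new $\Sigma^\delta$ and $\Pi$.*

*Proof.* The sets (15) are closed and convex, and they decrease to $\Sigma$ as $\delta\downarrow0$. The set $\Sigma$ is compact and contains the true parameter. Positivity of $p_\theta(x(t_i))$ places $\Sigma$ in the interior of $\Sigma^\delta$ for every $\delta>0$. These are the properties used to prove parts (i) and (ii) of Proposition 7. The remaining proofs use the noise model only through that proposition and the description of $\Sigma$ by a polynomial matrix inequality. ∎

Both conditions on $\Sigma$ can be checked from the data by second-order cone programming.

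## V. Conclusion

We gave a convex SOS hierarchy for global stabilization of unknown rational systems by linearly parametrized static feedback. Under a rank condition on the data and growth and richness conditions on the bases, it certifies exactly those gains in a given box that stabilize all pole-free consistent systems for some enlargement of the noise bound. The main step was to show that such stabilization forces uniform average contraction at the origin and at infinity. The resulting Lyapunov functions may be non-quadratic and may depend on the unknown parameters, which can increase the tolerated noise by an unbounded factor. Exact conditions for sparse bases and efficient implementations of (6) remain open.
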